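\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm1}{Algorithm}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Kr}{K_{\mathrm{real}}}
\newcommand{\gr}{\gamma^{\mathrm{real}}}

\title{\bf The Price of Finite Order in Linear Control of\\ Time-Domain Constrained Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper quantifies how the order of a linear controller limits the time-domain constraints that it can meet. We consider a continuous-time single-input-single-output plant with time-varying bounds on the step response, under a regularity assumption by which the ideal response switches between the bounds in a nondegenerate way. The least constraint violation over all controllers of order $n$ exceeds its limit by $\Theta(n^{-2})$. If the switching times are finite in number or, more generally, nonresonant, the excess is $(K+o(1))/n^2$. We give $K$ in closed form and construct asymptotically optimal poles. We also find the exact constant for responses with real poles. In the nonresonant case, real poles asymptotically need at most $\pi$ times the order that complex poles need, and exactly $\pi$ times if there is one switching. If the plant has only one pair of right half-plane poles or zeros and the bounds are a constant distance apart, this factor grows without bound as the pair approaches the imaginary axis.
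\end{abstract}

\begin{center}
\small
{\bf Keywords}: Constrained systems; Fixed-order control; Pole placement;\\ Limits of performance; Group delay.
\end{center}

\section{Introduction}\label{sec:intro}
Requirements on overshoot, undershoot and settling amount to a band in which the step response has to stay. Linear controllers are an attractive way to meet them, because they need no online optimization. Their complexity lies in their order, so a designer needs to know which order a given band calls for.

If the order is unrestricted, the design problem is convex \cite{Boyd1991} and its optimal value follows from duality \cite{Dahleh1988,Wang1997,Wenczel2011}. The ideal response typically jumps between the two bounds. No rational controller produces such a response, although rational controllers come arbitrarily close to its performance. This theory does not give the best performance at a prescribed order.

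For a prescribed order the problem is not convex, but it becomes convex once the closed-loop poles are fixed. Henrion, Tarbouriech and Ku\v{c}era \cite{Henrion2005} used this to obtain linear matrix inequalities (LMIs) for real poles. Aangenent, Heemels, van de Molengraft, Henrion and Steinbuch \cite{Aangenent2012} argued that real poles are too restrictive, notably for lightly damped systems, and extended the method to complex poles. Both methods take the poles as given. Three questions remain: how many poles are needed, where should they be placed, and how much is gained by letting them be complex?

Some related questions have been answered. Taghavian \cite{Taghavian2025} studies the controller order needed for monotonic tracking. Convergence rates in system norms are known for rational approximation of delay systems \cite{Glover1991} and for approximation with prescribed simple poles \cite{Fisher2022}. The closest results come from applied probability. Battagliola and Peralta proved that a probability density with unit mean whose transform has $n$ real poles has least variance $(\pi^2+o(1))/n^2$ \cite{BP2026a}, and they gave an $O(n^{-2})$ construction with complex poles \cite{BP2026b}. In control terms, these results concern one monotone transition, with no plant in the loop.

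In this paper we answer the three questions asymptotically, for bounds on the step response that satisfy a regularity assumption (Assumption~\ref{as:reg}). The best controller of order $n$ misses the limit of performance by $\Theta(n^{-2})$. For nonresonant switching times $t_1<t_2<\cdots$, which include all finite sets, the gap is asymptotic to
\[
\frac{1}{3n^2}\Big(\int_0^\infty V'(t)^{1/3}\,dt\Big)^3 ,
\]
where the concave function $V$ is read off from the dual solution. The lower bound holds for every stabilizing controller, and the upper bound comes with explicit poles. We also determine the constant for real poles. In the nonresonant case, complex poles reduce the required order by a factor of at most $\pi$, and of exactly $\pi$ if there is one switching. For periodic switching the factor can be arbitrarily large. Finally, we obtain an $O(n^{-2})$ upper bound for simultaneous input and output bounds on a stable plant, provided that some feasible input is constant initially and eventually.

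The proofs rest on one principle: unless the switchings repeat exactly, a response can contain the frequency $\omega$ at time $t_i$ only if the all-pass filter with the same poles delays that frequency by at least $t_i$. The group delay of a filter with $n$ poles has area $2\pi n$, and the switchings compete for this area. Our dimension count is in the spirit of Landau \cite{Landau1967}. The treatment of infinitely many switchings adapts an idea from the study of lacunary series under the backward shift \cite{DSS1970,Abakumov1995}. The optimal shape of one switching is a function of Vaaler \cite{Vaaler1985}.

Section~\ref{sec:review} recalls the theory for unrestricted order. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:design} turns them into a design procedure, Section~\ref{sec:example} works out two examples, and Section~\ref{sec:concl} concludes.

\section{Methodology involving unrestricted order}\label{sec:review}
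The material in this section is standard, see \cite{Doyle1992,Wenczel2011}. We write $\hat f$ for the Laplace transform and $\F f(\xi)=\int f(x)e^{-j\xi x}dx$ for the Fourier transform. The \emph{spectrum} of $f$ is the support of $\F f$. The unit step is $H$, and $|\Omega|$ is the Lebesgue measure of a set $\Omega$. The letter $M$ denotes positive constants that may change from line to line.

\subsection{Interpolation conditions}
Consider the unity feedback loop around a strictly proper plant $P=b/a$ of relative degree $\mu$, with $a$ and $b$ coprime. We assume that $P$ has no poles or zeros on the imaginary axis, and that its poles and zeros $s_1,\ldots,s_r$ in the right half-plane are simple, with $r\ge1$. We call them the \emph{nodes}.

A real rational function $T$ equals $PC/(1+PC)$ for a proper, internally stabilizing controller $C$ if and only if $T$ is stable, has relative degree at least $\mu$, vanishes at the nodes that are zeros, and equals one at the nodes that are poles. The degrees of $T$ and $C$ differ by at most $\deg a$.

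Let $y$ be the step response, so that $\hat y(s)=T(s)/s$. Let $\Phi$ be the $r$-dimensional real space spanned by the real and imaginary parts of the functions $e^{-s_lt}$ on $[0,\infty)$. The conditions at the nodes prescribe the values $\hat y(s_l)$. They can therefore be written as
\begin{equation}\label{eq:interp}
\int_0^\infty \phi\,y\,dt=\ell(\phi)\qquad\forall\,\phi\in\Phi,
\end{equation}
where the linear functional $\ell$ depends only on the plant.

\subsection{A dual formulation of time-domain constraints}
The constraints are $g_l(t)\le y(t)\le g_u(t)$ for $t\ge0$. The bounds are finite real combinations of exponentials $e^{-\lambda t}$ with $\lambda\ge0$, which covers the bounds used in \cite{Aangenent2012}. With $g_0=(g_u+g_l)/2$ and $g=(g_u-g_l)/2$, the worst violation is
\[
J(y)=\sup_{t\ge0}\big(|y(t)-g_0(t)|-g(t)\big).
\]
Let $\Sigma=\{\phi\in\Phi\mid\|\phi\|_1=1\}$ and define
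\[
d(\phi)=\ell(\phi)-\int_0^\infty(\phi g_0+|\phi|g)\,dt,\qquad
y_{\phi,\gamma}=g_0+(g+\gamma)\sgn\phi .
\]
For $\phi\in\Sigma$ we then have
\begin{equation}\label{eq:gap}
\int_0^\infty\phi\,y_{\phi,\gamma}\,dt-\ell(\phi)=\gamma-d(\phi).
\end{equation}
If $J(y)\le\gamma$, then $\phi\,(y_{\phi,\gamma}-y)\ge0$ pointwise. By \eqref{eq:interp} and \eqref{eq:gap}, every stabilizing controller thus satisfies
\[
J(y)\ge\gamma_*:=\max_{\phi\in\Sigma}d(\phi).
\]
Let $\phi_*$ be a maximizer. We call $y_*=y_{\phi_*,\gamma_*}$ the \emph{ideal response}. It satisfies \eqref{eq:interp}, because the function $\phi\mapsto\int\phi\,y_{\phi,\gamma_*}dt-\ell(\phi)$ is nonnegative on $\Phi$ and vanishes at $\phi_*$, so that its directional derivatives vanish there.

\section{Problem formulation: the fixed-order case}\label{sec:main}
\begin{problem}
Let $\gamma_n$ be the infimum of $J(y)$ over all proper stabilizing controllers of order at most $n$. Let $\gr_n$ be the infimum over those for which all poles of $T$ are real. Determine the asymptotics of $\gamma_n-\gamma_*$ and $\gr_n-\gamma_*$.
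\end{problem}
Stable poles and zeros of the plant that the controller cancels are not poles of $T$, and so they are not required to be real.

\begin{assumption}[Regularity]\label{as:reg}\
\begin{enumerate}
\item[(i)] The maximizer $\phi_*$ is unique.
\item[(ii)] The optimal band has positive width and contains the initial output: $\inf_t (g(t)+\gamma_*)>0$ and $|g_0(0)|\le g(0)+\gamma_*$.
\item[(iii)] The value $\alpha=\min_l\re s_l$ is attained only by one real node or one conjugate pair, and this mode is present in $\phi_*$.
\item[(iv)] $\phi_*(0)\neq0$, and $\phi_*$ has at least one positive zero. All its positive zeros are simple.
\end{enumerate}
\end{assumption}

The positive zeros $t_1<t_2<\cdots$ of $\phi_*$ are the \emph{switching times}, and we put $t_0=0$. They are finite in number if the slowest node is real, and infinite otherwise. Sums over $i$ run over $i\ge1$ unless stated otherwise.

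As $t\to\infty$, the function $e^{\alpha t}\phi_*(t)$ approaches a nonzero constant or sinusoid, together with its derivatives. Hence the gaps $t_i-t_{i-1}$ are bounded, their infimum $L$ is positive, and
\begin{equation}\label{eq:phi}
|\phi_*(t)|\ge M^{-1}e^{-\alpha t}\min\big\{1,\min_{i\ge1}|t-t_i|\big\}.
\end{equation}
For the same reason, the positive zeros of any $\phi\in\Sigma$ near $\phi_*$ are simple and can be listed as $t_i(\phi)$, with $\sup_i|t_i(\phi)-t_i|\to0$ as $\phi\to\phi_*$.

\begin{definition}
The switching times are \emph{nonresonant} if no positive number occurs infinitely often as a difference $t_i-t_l$.
\end{definition}

\begin{remark}\label{rem:reg} The hypotheses are easily checked in several cases.
\begin{itemize}
\item Since $y_*$ satisfies \eqref{eq:interp}, we have $\gamma_*-d(\phi)=\int(g+\gamma_*)(|\phi|-\phi\sgn\phi_*)dt$ on $\Sigma$. Under (ii), condition (i) thus holds whenever $\phi_*$ is determined by its signs.
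\item If all nodes are real, a nonzero $\phi\in\Phi$ has at most $r-1$ real zeros, counted with multiplicity. Under (ii), the other three conditions then hold as soon as $y_*$ switches $r-1\ge1$ times.
\item Every finite set of switching times is nonresonant. So is the infinite set that arises if the slowest mode of $\phi_*$ is a pair $\alpha\pm j\beta$ and the next slowest is a single real mode. Indeed, then $t_i=\mathrm{const}+i\pi/\beta+\delta_i$, where $|\delta_i|$ eventually decreases strictly to zero.
\end{itemize}
\end{remark}

Each switching carries a weight
\[
w_i=2\,(g(t_i)+\gamma_*)\,|\phi_*'(t_i)|,\qquad M^{-1}e^{-\alpha t_i}\le w_i\le Me^{-\alpha t_i}.
\]
For a finite measure $\nu$ on the open right half-plane, let
\[
\tau_\nu(\xi)=\int\frac{2\re p}{|j\xi+p|^2}\,d\nu(p).
\]
If $z(s)=\prod_l(s+p_l)$ is real and $\nu$ has mass $1/n$ at each point $p_l/n$, then $\tau_\nu(\omega/n)$ is the group delay $-\frac{d}{d\omega}\arg B(j\omega)$ of the all-pass filter $B(s)=z(-s)/z(s)$. We will see that a switching executed with bandwidth $nA_i$ costs $\pi^2w_i/(3n^2A_i^2)$. This leads to two allocation problems in the variables $A_i>0$:
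\begin{align}
K&=\frac{\pi^2}{3}\inf\Big\{\sum_i\frac{w_i}{A_i^2}\ \Big|\ A_1\ge A_2\ge\cdots,\ \ \sum_i(t_i-t_{i-1})A_i\le\pi\Big\},\label{eq:K}\\
\Kr&=\frac{\pi^2}{3}\inf\Big\{\sum_i\frac{w_i}{A_i^2}\ \Big|\ \tau_\nu(A_i)\ge t_i\ \ \forall\, i\Big\}.\label{eq:Kr}
\end{align}
In \eqref{eq:Kr} the infimum is also over all measures $\nu$ on $(0,\infty)$ of mass at most one. Finally, let $V$ be the least concave majorant on $[0,\infty)$ of $t\mapsto\sum_{t_i\le t}w_i$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:reg} hold.
\begin{enumerate}
\item[(a)] If the switching times are nonresonant, then
\[
\lim_{n\to\infty}n^2(\gamma_n-\gamma_*)=K=\frac13\Big(\int_0^\infty V'(t)^{1/3}dt\Big)^3 .
\]
\item[(b)] With or without resonance,
\[
\frac{L^2}{3}\sum_iw_i\le\liminf_{n\to\infty}n^2(\gamma_n-\gamma_*)\le\limsup_{n\to\infty}n^2(\gamma_n-\gamma_*)\le K<\infty .
\]
\item[(c)] With or without resonance, $\lim_{n\to\infty}n^2(\gr_n-\gamma_*)=\Kr$, and
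\begin{equation}\label{eq:compare}
\frac{\pi^2}{3}\sum_iw_it_i^2\le\Kr\le\pi^2K .
\end{equation}
If there is one switching, then $K=w_1t_1^2/3$ and $\Kr=\pi^2K$.
\end{enumerate}
\end{theorem}

In the nonresonant case, the least order that comes within $\varepsilon$ of $\gamma_*$ is thus asymptotic to $\sqrt{K/\varepsilon}$. With real poles it is asymptotic to $\sqrt{\Kr/\varepsilon}$.

We first prove the statements that concern only the constants. The function $V$ is piecewise linear, it touches the step function at its breakpoints, and $V'$ decays exponentially. Given a feasible sequence in \eqref{eq:K}, put $A(t)=A_i$ on $(t_{i-1},t_i]$. Since $A^{-2}$ is nondecreasing, summation by parts and H\"older's inequality give
\[
\sum_i\frac{w_i}{A_i^2}\ge\int V'A^{-2}\ge\frac{\big(\int V'^{\,1/3}\big)^3}{\big(\int A\big)^2}\ge\frac1{\pi^2}\Big(\int V'^{\,1/3}\Big)^3,
\]
where the integrals are over the union of these intervals. Equality holds throughout for
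\begin{equation}\label{eq:Aopt}
A(t)=\pi\,V'(t)^{1/3}\Big/\int_0^\infty V'^{\,1/3}.
\end{equation}
This proves the formula for $K$. In \eqref{eq:Kr} we have $\tau_\nu(\xi)\le1/\xi$, so $A_i\le1/t_i$, which gives the first inequality in \eqref{eq:compare}. For the second, take a feasible sequence in \eqref{eq:K} and let $\nu$ have mass $(t_l-t_{l-1})A_l/\pi$ at each point $A_l/\pi$. As $2p/(p^2+\xi^2)\ge1/p$ for $0\le\xi\le p$, we get $\tau_\nu(A_i/\pi)\ge t_i$. For one switching the two sides of \eqref{eq:compare} coincide.

The limits are established in the next three subsections.

\subsection{The cost of a single switching}
For a bounded real function $\rho$ with $x\rho(x)\ge0$, let $E(\rho)=\int_\R x\rho(x)\,dx$. We think of $\rho$ as the deviation of a transition from the unit step. The first lemma bounds $E(\rho)$ in terms of the \emph{measure} of the set of frequencies that the transition uses. This is needed because an optimal controller might use a scattered set of frequencies. For a bound of this type in Tur\'an's extremal problem, see \cite{KR2006}.

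\begin{lemma}\label{lem:cost}
Let $E(\rho)<\infty$, $\psi(\xi)=1-j\xi\,\F\rho(\xi)$ and $\Omega=\{\xi>0\mid\psi(\xi)\ne0\}$. Then $E(\rho)\ge\pi^2/(3|\Omega|^2)$.
\end{lemma}
\begin{proof}
Write $E=E(\rho)$. If $E=0$, then $|\Omega|=\infty$. Otherwise put $A=\pi/\sqrt{3E}$. We must show that $|\Omega|\ge A$. Since
\[
\re\psi(\xi)=1-\xi\int\rho(x)\sin(\xi x)\,dx\ge1-\xi^2E
\]
and $\pi^2<12$, we have $(0,A/2]\subset\Omega$.

The function $\psi$ is continuously differentiable. Add its countably many isolated positive zeros to $\Omega$. At every remaining point $\xi>0$ we have $\psi=\psi'=0$, and hence $\F(x\rho)(\xi)=j(\F\rho)'(\xi)=-1/\xi^2$. Suppose that no positive integer multiple of $h>0$ lies in $\Omega$. Integrating $x\rho\ge0$ against the Fej\'er kernel gives
\[
0\le E-2\sum_{k=1}^{N}\Big(1-\frac kN\Big)\frac1{k^2h^2}\ \longrightarrow\ E-\frac{\pi^2}{3h^2},
\]
so $h\ge A$. Thus every $h\in(A/2,A)$ has a multiple in $\Omega$, and
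\[
\frac A2\le\sum_{k\ge1}\big|\{h\in(A/2,A)\mid kh\in\Omega\}\big|
=\int_{\Omega\cap(A/2,\infty)}\ \sum_{\xi/A<k<2\xi/A}\frac1k\ d\xi .
\]
If $k_0$ is the first index of the inner sum, that sum has at most $k_0$ terms, and so it is at most one. Therefore $|\Omega\cap(A/2,\infty)|\ge A/2$.
\end{proof}

A \emph{profile of bandwidth $A$} is a function $W:\R\to[0,1]$ with $W(-\infty)=0$ and $W(\infty)=1$, whose derivative is a Schwartz function with spectrum in $[-A,A]$.

\begin{lemma}\label{lem:profile}
For all $A,\eta>0$ there is a profile $W$ of bandwidth $A$ with $E(H-W)\le(1+\eta)\pi^2/(3A^2)$.
\end{lemma}
\begin{proof}
Vaaler \cite[Lemma 5 and Theorem 6]{Vaaler1985} gives an odd entire function $U$ with $|U(x)|\le1$ and $|\sgn x-U(x)|\le(\sin\pi x/\pi x)^2$ on $\R$. Its derivative is integrable, and $\frac12\F U'(2\pi t)$ equals $\pi t(1-|t|)\cot\pi t+|t|$ for $0<|t|<1$ and vanishes for $|t|\ge1$.

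Put $W_0=(1+U)/2$ and $\rho=H-W_0$. Then
\[
1-\xi\int\rho(x)\sin(\xi x)\,dx=\F W_0'(\xi)=1-\xi^2/12+O(|\xi|^3).
\]
It follows by integration that $\int\rho(x)x^{-1}(1-\cos\xi x)\,dx=\xi^2/24+O(|\xi|^3)$. Fatou's lemma gives $E(\rho)\le1/12$.

Let $\kappa\ge0$ be a Schwartz function with unit integral and spectrum in $[-\epsilon,\epsilon]$, and put $W_R=(\kappa*1_{[-R,R]})W_0+\kappa*1_{(R,\infty)}$. Then
\[
0\le W_R\le W_0+\kappa*1_{(R,\infty)},\qquad 0\le1-W_R\le1-W_0+\kappa*1_{(-\infty,-R)},
\]
so $\limsup_{R\to\infty}E(H-W_R)\le1/12$. All derivatives of $W_0$ are bounded, so $W_R$ is a profile of bandwidth $2\pi+\epsilon$. Take $W(x)=W_R(Ax/(2\pi+\epsilon))$ with $\epsilon$ small and then $R$ large.
\end{proof}

\subsection{Lower bounds for all controllers}\label{sec:lower}
Let $y_n$ be step responses of stabilizing controllers of order at most $n$, and suppose that $n^2(J(y_n)-\gamma_*)\to\Lambda<\infty$ along a sequence of orders. We bound $\Lambda$ from below, passing to subsequences when needed. All signals are extended by zero to $t<0$.

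\medskip\noindent{\bf Step 1: local limits.}
Put $\bar y_n=y_{\phi_*,J(y_n)}$ and $e_n=\bar y_n-y_n$. The errors $e_n$ are uniformly bounded, and by \eqref{eq:interp} and \eqref{eq:gap},
\begin{equation}\label{eq:err}
\phi_*e_n\ge0,\qquad\int_0^\infty\phi_*e_n\,dt=J(y_n)-\gamma_* .
\end{equation}
Let $\Delta_i$ be the signed jump of $y_*$ at $t_i$, so that $\Delta_i\phi_*'(t_i)=w_i$. By a diagonal argument we may assume that, for each $i$, the functions $x\mapsto e_n(t_i+x/n)$ converge weak$^*$ in $L^\infty(\R)$ to $\Delta_i\rho_i$. Here $|\rho_i|\le1$ and $x\rho_i\ge0$. Restrict the integral in \eqref{eq:err} to finitely many intervals $|t-t_i|\le R/n$. Letting first $n$, and then $R$ and the number of intervals, tend to infinity gives
\begin{equation}\label{eq:lower}
\Lambda\ge\sum_iw_iE(\rho_i)\ge\frac{\pi^2}{3}\sum_i\frac{w_i}{|\Omega_i|^2},
\end{equation}
where $\psi_i$ and $\Omega_i$ are associated with $\rho_i$ as in Lemma~\ref{lem:cost}. It remains to bound the sets $\Omega_i$.

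\medskip\noindent{\bf Step 2: the response at high frequencies.}
Put $Y_n(t)=e^{-(\alpha+1)t}y_n(t)$. Fix $\xi>0$ and define
\[
c_0=y_*(0),\qquad c_i=\Delta_ie^{-(\alpha+1)t_i}\psi_i(\xi)\quad(i\ge1).
\]
For $i\ge1$ we have $c_i\neq0$ exactly if $\xi\in\Omega_i$. Also $\|\rho_i\|_1\le2+E(\rho_i)\le2+\Lambda/w_i$, so that $|c_i|\le Me^{-t_i}$. We claim that
\begin{equation}\label{eq:freq}
jn\xi\,\F Y_n(\omega)=\sum_{i\ge0}c_ie^{-j\omega t_i}+o(1)\quad\text{uniformly for }|\omega-n\xi|\le n^{2/5}.
\end{equation}

The derivative of $e^{-(\alpha+1)t}\bar y_n$ consists of summable jumps and of a function that converges in $L^1$. By the Riemann--Lebesgue lemma, the contribution of $\bar y_n$ to the left side of \eqref{eq:freq} is
\[
c_0+\sum_i\Delta_ie^{-(\alpha+1)t_i}e^{-j\omega t_i}+o(1).
\]
Now consider $n\F(e^{-(\alpha+1)t}e_n)(\omega)$. By \eqref{eq:phi} and \eqref{eq:err}, the times at distance more than $R/n$ from all switchings contribute at most $M/R$ if $n\ge R$. The interval $|t-t_i|\le R/n$ contributes
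\[
e^{-(\alpha+1)t_i}e^{-j\omega t_i}\Big(\Delta_i\int_{-R}^R\rho_i(x)e^{-j\xi x}dx+o(1)\Big),
\]
and these terms have the summable bound $MRe^{-t_i}$. Finally,
\[
\sum_ie^{-(\alpha+1)t_i}|\Delta_i|\int_{|x|>R}|\rho_i|\,dx\le\frac MR\sum_iw_iE(\rho_i).
\]
Letting $n\to\infty$ and then $R\to\infty$ proves \eqref{eq:freq}.

\medskip\noindent{\bf Step 3: counting dimensions.}
Let $\prod_{l=1}^{N}(s+p_l)$ be the denominator of $\hat Y_n$, so that $N\le n+\deg a+1$. Let $\mathcal V_n\subset L^2(\R)$ be the complex $N$-dimensional space of signals whose Laplace transforms are strictly proper with this denominator. Let $\Pi_n$ be the orthogonal projection onto $\mathcal V_n$.

Choose a smooth, real, even function $\chi$ with support in $[-1,1]$ and $\|\chi\|_2=1$. Define the wave packets and their projected energies by
\[
\chi_t(t')=n^{1/6}\chi\big(n^{1/3}(t'-t)\big)e^{jn\xi t'},\qquad \sigma_n(t,\xi)=\|\Pi_n\chi_t\|^2 .
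\]
Packets whose centres are more than $2n^{-1/3}$ apart are orthonormal. The energy of $\F\chi_t$ outside the window in \eqref{eq:freq} decays faster than any power of $n$. Plancherel's theorem gives $\iint_{\R^2}|\langle f,\chi_t\rangle|^2dt\,d\xi=2\pi\|f\|^2/n$. We sum this over an orthonormal basis of $\mathcal V_n$. As $\mathcal V_n$ is closed under conjugation, $\sigma_n$ is even in $\xi$, and we obtain
\begin{equation}\label{eq:budget}
\int_0^\infty\!\!\int_\R\sigma_n(t,\xi)\,dt\,d\xi=\frac{\pi N}{n}\le\pi+o(1).
\end{equation}

Let $u>0$ differ from all $t_i$, and put $v(t)=jn\xi\int Y_n(t+t')\overline{\chi_u(t')}\,dt'$. For large $n$, the restriction of $v$ to $t>0$ is a superposition of left translates of $Y_n$, so it lies in $\mathcal V_n$. Moreover, $\F v=jn\xi\,\F Y_n\,\overline{\F\chi_u}$, and $\F Y_n$ is uniformly bounded. By \eqref{eq:freq} we get $v=\sum_{i\ge0}c_ie^{-jn\xi t_i}\chi_{t_i-u}+o(1)$ in $L^2(\R)$. Restricting to $t>0$ yields
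\begin{equation}\label{eq:rel}
\Big\|(I-\Pi_n)\sum_{t_i>u}c_ie^{-jn\xi t_i}\chi_{t_i-u}\Big\|\to0 .
\end{equation}

Let $\xi\in\bigcup_l\Omega_l$ and $0<u<L$. Take the inner product of $\Pi_n\chi_{t_i-u}$ with the sum in \eqref{eq:rel}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:share}
\liminf_n\sigma_n(t_i-u,\xi)\ge|c_i|^2\Big/\sum_{l\ge1}|c_l|^2 .
\end{equation}
The intervals $(t_i-L,t_i)$ are disjoint, so $\int\liminf_n\sigma_n(t,\xi)\,dt\ge L$. By \eqref{eq:budget} and Fatou's lemma, $|\bigcup_l\Omega_l|\le\pi/L$. With \eqref{eq:lower}, this proves the lower bound in (b).

\medskip\noindent{\bf Step 4: the nonresonant case.}
Let $\theta(\xi)=\sup\{t_i\mid\xi\in\Omega_i\}$, with $\sup\emptyset=0$. Let $\mathcal G$ be the countable additive group generated by the $t_i$, and put $x_n(t)=(I-\Pi_n)\chi_t$. We claim that
\begin{equation}\label{eq:full}
\|x_n(t)\|\to0\qquad\text{for all }t\in(0,\theta(\xi))\setminus\mathcal G .
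\end{equation}
By induction on $\lceil t/L\rceil$, we may assume this at all points of $(0,t-L]\setminus\mathcal G$. Choose $l$ with $c_l\ne0$ and $t_l>t$, and apply \eqref{eq:rel} with $u=t_l-t$. The terms with $i<l$ tend to zero by the induction hypothesis. Taking the inner product with $x_n(t)$ gives
\begin{equation}\label{eq:ind}
|c_l|\,\|x_n(t)\|^2\le\sum_{i>l}|c_i|\,\big|\langle\chi_{t+t_i-t_l},x_n(t)\rangle\big|+o(1).
\end{equation}
If there is a last nonzero coefficient, we take it as $c_l$ and obtain \eqref{eq:full}.

Otherwise, pass to a subsequence along which $\|x_n(t)\|$ tends to its upper limit and $|\langle\chi_{t+h},x_n(t)\rangle|$ tends to a limit $\zeta(h)$ for every $h\in\mathcal G$. Bessel's inequality gives $\sum_h\zeta(h)^2\le1$. The sequence $|c_i|e^{t_i/2}$ tends to zero and is not eventually zero. Hence there are infinitely many $l$ with $c_l\ne0$ and $|c_i|\le|c_l|e^{-(t_i-t_l)/2}$ for all $i>l$. For such $l$ with $t_l>t$, inequality \eqref{eq:ind} implies
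\[
\limsup_n\|x_n(t)\|^2\le\frac{1}{e^{L/2}-1}\,\sup_{i>l}\zeta(t_i-t_l).
\]
For each $\epsilon>0$, only finitely many $h$ have $\zeta(h)>\epsilon$. By nonresonance, each of them equals $t_i-t_l$ with $i>l$ for only finitely many $l$. The right side thus tends to zero as $l\to\infty$, which proves \eqref{eq:full}.

Consequently, $\sigma_n(t,\xi)\to1$ for almost all $t\in(0,\theta(\xi))$. Put $A_i=|\bigcup_{l\ge i}\Omega_l|$. By \eqref{eq:budget} and Fatou's lemma,
\[
\sum_i(t_i-t_{i-1})A_i=\int_0^\infty\theta(\xi)\,d\xi\le\pi .
\]
The sequence $A_i\ge|\Omega_i|$ is feasible in \eqref{eq:K}, and \eqref{eq:lower} gives $\Lambda\ge K$.

\medskip\noindent{\bf Step 5: real poles.}
Now let all $p_l$ be real, with resonance allowed. Let $\nu_n$ have mass $1/n$ at each $p_l/n$. We may assume that $\nu_n$ converges vaguely on $(0,\infty)$ to a measure $\nu$ of mass at most one. For $\xi>0$, the kernel $2p/(p^2+\xi^2)$ vanishes at $p=0$ and $p=\infty$. Hence $\tau_n:=\tau_{\nu_n}(\xi)\to\tau_\nu(\xi)$.

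The group delay of $B(s)=\prod_l(p_l-s)/(p_l+s)$ has derivative at most $2N/\omega^2$ in modulus. On the window in \eqref{eq:freq} we therefore have
\[
B(j\omega)=B(jn\xi)\,e^{-j(\omega-n\xi)\tau_n}+O(n^{-1/5}).
\]
So the filter $B$ maps $\chi_{t-\tau_n}$ to $B(jn\xi)\chi_t+o(1)$ in $L^2$. Since $B$ vanishes at the $p_l$, with multiplicity, it maps $L^2(0,\infty)$ into the orthogonal complement of $\mathcal V_n$. It follows that $\sigma_n(t,\xi)\to0$ for every $t>\tau_\nu(\xi)$.

Comparing with \eqref{eq:share} for small $u$, we find $\tau_\nu\ge t_i$ on $\Omega_i$. The numbers $A_i=\sup\Omega_i\ge|\Omega_i|$ are thus finite and feasible in \eqref{eq:Kr}, and \eqref{eq:lower} gives $\Lambda\ge\Kr$.

\subsection{Upper bounds by pole placement}\label{sec:upper}
For a real Hurwitz polynomial $z$, let $\Y(z)$ be the space of step responses of proper real transfer functions with denominator $z$. Let $\nu$ be the uniform probability measure on a list $p_1,\ldots,p_{n_p}$ in the open right half-plane that is closed under conjugation. For multiples $k$ of $n_p$, put
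\begin{equation}\label{eq:zk}
z_k(s)=\prod_{l=1}^{n_p}(s+kp_l)^{k/n_p}.
\end{equation}
The next lemma shows that these $k$ poles can produce every transition that their group delay permits.

\begin{lemma}\label{lem:pulse}
Let $\mathcal I\subset(0,\infty)$ be compact, and let $\tau_\nu>\max\mathcal I$ on $[-A,A]$. The following hold uniformly for $t'\in\mathcal I$.
\begin{enumerate}
\item[(i)] Let $f$ be a real Schwartz function with spectrum in $[-A,A]$. Then $kf(k(t-t'))$ is within $O(k^{-4})$ in $L^1(0,\infty)$ of the impulse response of a strictly proper system with denominator $z_k$.
\item[(ii)] Let $W$ be a profile of bandwidth $A$ and $\lambda\ge0$. Then $e^{-\lambda t}W(k(t-t'))$ is within $M(1+\lambda)^3k^{-3}$, uniformly on $t\ge0$, of an element of $\Y((s+\lambda)z_k)$, or of $\Y(z_k)$ if $\lambda=0$. Here $M$ does not depend on $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
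(i) The filter $B(s)=z_k(-s)/z_k(s)$ satisfies $B(jk\xi)=e^{-jk\Theta(\xi)}$ with $\Theta'=\tau_\nu$. It maps the real signal
\[
v(t)=\frac k{2\pi}\int_{-A}^A\F f(\xi)\,e^{jk(\xi(t-t')+\Theta(\xi))}d\xi,\qquad t\in\R,
\]
to the desired pulse. For $t\ge0$, the derivative $t-t'+\tau_\nu(\xi)$ of the phase is at least $(1+t)/M$, and the higher derivatives are bounded. Repeated integration by parts gives $|v(t)|\le Mk^{-4}(1+t)^{-5}$ for $t\ge0$.

Split $v=v_-+v_+$ at $t=0$. On $t>0$, the signal $Bv_-$ is a free response of the filter, and hence an impulse response with denominator $z_k$. The error is $Bv_+$. The function $B(j\omega)$ has modulus one, and its derivative is bounded by $\sup\tau_\nu$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|Bv_+\|_1\le M\|(1+|t|)Bv_+\|_2\le M\|(1+|t|)v_+\|_2=O(k^{-4}).
\]

(ii) The given function $x(t)$ satisfies $x(0)=O(k^{-3})$ and
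\[
\dot x+\lambda x=e^{-\lambda t}kW'(k(t-t')).
\]
Replace $e^{-\lambda t}$ by its quadratic Taylor polynomial at $t'$. This changes the right side by at most $M\lambda^3k^{-3}$ in $L^1(0,\infty)$. What remains is a combination of three pulses, whose shapes are $W'$ times a monomial and therefore have spectrum in $[-A,A]$. Approximate them by (i), and solve the differential equation with zero initial value. The solution operator has norm at most one from $L^1$ to $L^\infty$.
\end{proof}

The signals obtained in this way satisfy \eqref{eq:interp} only approximately. Convexity removes the mismatch.

\begin{lemma}\label{lem:sep}
Let $\U$ be an open neighbourhood of $\phi_*$ in $\Sigma$. There is an integer $n_0$ with the following property. Let $z$ be a real Hurwitz polynomial and $\gamma\ge\gamma_*$. Suppose that for each $\phi\in\U$ some $y\in\Y(z)$ satisfies
\begin{equation}\label{eq:test}
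J(y)\le\gamma,\qquad\int_0^\infty\phi\,y\,dt>\ell(\phi).
\end{equation}
Then $\gamma_{\deg z+n_0}\le\gamma$. If $z$ has only real roots, then also $\gr_{\deg z+n_0}\le\gamma$.
\end{lemma}
\begin{proof}
For $\phi\in\Sigma\setminus\U$ we have $d(\phi)<\gamma_*$, so $y_{\phi,\gamma_*}$ satisfies \eqref{eq:test} by \eqref{eq:gap}. This remains true if $\sgn\phi$ is replaced by a polynomial in $e^{-t}$ that is bounded by one and close enough to $\sgn\phi$ in $L^1(|\phi|dt)$. By compactness, finitely many such signals serve all $\phi\in\Sigma\setminus\U$. Adjoin their real stable poles to $z$, so that \eqref{eq:test} is solvable for every $\phi\in\Sigma$.

The functionals $\phi\mapsto\int\phi y$ with $y\in\Y(z)$ and $J(y)\le\gamma$ form a convex subset of the finite-dimensional space $\Phi^*$. If this set missed $\ell$, a separating hyperplane would contradict \eqref{eq:test}. So some $y\in\Y(z)$ satisfies \eqref{eq:interp} and $J(y)\le\gamma$.

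To obtain relative degree $\mu$, pass $y$ through the filter $(1+s/\omega_0)^{-\mu}$, whose step response $F$ has values in $[0,1]$. As $y$ is Lipschitz on $[0,\infty)$, the output differs from the product $Fy$ by $o(1)$ uniformly as $\omega_0\to\infty$. Away from $t=0$ we have $F\to1$ uniformly. Near $t=0$, the value $Fy$ lies between $0$ and $y$. Assumption~\ref{as:reg}(ii) thus gives $J(Fy)\le\gamma+o(1)$.

The errors in \eqref{eq:interp} are $o(1)$ as well. No nonzero $\phi\in\Phi$ is orthogonal to all the signals $(1-e^{-t})^\mu e^{-lt}$, $l=0,1,\ldots$, so a fixed finite set of them corrects these errors with coefficients $o(1)$. The result is the step response of a stabilizing controller. We have added a bounded number of poles, all real.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
Fix $\eta>0$ and a feasible sequence $(A_i)$ of finite cost in \eqref{eq:K}, or in \eqref{eq:Kr} for real poles. Let $m$ be the number of switchings if this is finite, and a large integer otherwise.

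\emph{Choice of the poles.} There is a finite list of poles, real in the second case, whose measure $\nu$ satisfies
\begin{equation}\label{eq:delay}
\tau_\nu(\xi)>t_i\qquad\text{for }|\xi|\le A_i/(1+\eta),\quad i\le m.
\end{equation}
In the case of \eqref{eq:K}, put $A_i'=A_i/(1+\eta/2)$ and spread the mass $(t_i-t_{i-1})A_i/\pi$ uniformly over the segment $\epsilon+j[-A_i',A_i']$, for each $i\le m$. As $\epsilon\downarrow0$, the contribution of this segment to $\tau_\nu$ tends to $(1+\eta/2)(t_i-t_{i-1})$, uniformly for $|\xi|\le A_i/(1+\eta)$. Since the $A_i$ are nonincreasing, \eqref{eq:delay} holds for small $\epsilon$. In the case of \eqref{eq:Kr}, take the image of the given measure under $p\mapsto p/(1+\eta)$. Here $\tau_\nu$ decreases in $|\xi|$, so only the endpoints in \eqref{eq:delay} need checking, and there $\tau_\nu\ge(1+\eta)t_i$. In both cases we scale the mass up to one and approximate by a uniform measure on a finite conjugate-symmetric list. The strict inequalities persist.

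\emph{Choice of the transitions.} Let $\phi$ lie in a small neighbourhood $\U$ of $\phi_*$, independent of $k$, and write $t_i'=t_i(\phi)$. For $i\le m$, take a profile $W_i$ of bandwidth $A_i/(1+\eta)$ from Lemma~\ref{lem:profile}, and put $S_i(t)=W_i(k(t-t_i'))$. By \eqref{eq:delay}, Lemma~\ref{lem:pulse} applies to each of these with the same polynomial $z_k$.

If there are finitely many switchings, put $m'=m$. Otherwise put $m'=\lceil\log^2k\rceil$, fix a profile $W$ of bandwidth $1/2$, and define
\[
k_i=\lceil k/i^2\rceil,\qquad S_i(t)=W\big(k_i(t-t_i')/t_i\big),\qquad m<i\le m'.
\]
To these we apply Lemma~\ref{lem:pulse} in the time variable $t/t_i$, with the single pole $p_1=1$ and $\mathcal I=[1/2,3/2]$. This is allowed because $2/(1+\xi^2)>3/2$ for $|\xi|\le1/2$. It uses the polynomial $(s+k_i/t_i)^{k_i}$, and for fixed $\lambda$ the error is $O(i^9k^{-3})$.

Let $z$ be the product of $z_k$, these polynomials, and the factors $s+\lambda$ for the positive exponents in the bounds. It does not depend on $\phi$. Its degree is $k+O(1)$ in the finite case, and at most $(1+1/m)k+O(\log^2k)$ otherwise. Put
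\[
S=\sgn\phi_*(0)\Big(1+2\sum_{i\le m'}(-1)^iS_i\Big),\qquad\gamma=\gamma_*+\Lambda k^{-2},
\]
with $\Lambda>0$ to be chosen. By Lemma~\ref{lem:pulse}(ii), some $y\in\Y(z)$ equals $g_0+(g+\gamma)S+o(k^{-2})$, uniformly in $t\ge0$ and $\phi\in\U$. At any time, all but at most one of the $S_i$ are within $O(k^{-4})$ of $H(t-t_i')$. Hence $|S|\le1+O(k^{-3})$ and $J(y)\le\gamma+o(k^{-2})$.

\emph{The cost.} By \eqref{eq:gap} and $d(\phi)\le\gamma_*$,
\begin{equation}\label{eq:cost}
\int_0^\infty\phi\,y\,dt-\ell(\phi)\ge\frac{\Lambda}{k^{2}}-\int_0^\infty\phi\,(g+\gamma)(\sgn\phi-S)\,dt-o(k^{-2}).
\end{equation}
We split the last integral according to the switchings. By a Taylor expansion at $t_i'$, a switching with $i\le m$ contributes
\[
2k^{-2}\,|\phi'(t_i')|\,(g(t_i')+\gamma)\,E(H-W_i)+O(k^{-3}).
\]
For $m<i\le m'$ we use $|\phi(t)|\le Me^{-\alpha t_i}|t-t_i'|$ on $|t-t_i'|\le1$. The contribution is at most $Mi^6e^{-\alpha t_i}k^{-2}+O(k^{-3})$, with $M$ independent of $m$. The switchings beyond $m'$ together contribute $O(e^{-\alpha Lm'})=o(k^{-2})$. If $\U$ is small enough and
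\[
\Lambda>(1+\eta)^4\,\frac{\pi^2}3\sum_i\frac{w_i}{A_i^2}+M\sum_{i>m}i^6e^{-\alpha t_i},
\]
then \eqref{eq:cost} is positive for all $\phi\in\U$ and all large $k$. Lemma~\ref{lem:sep} bounds the optimal value at order $\deg z+n_0$ by $\gamma_*+(\Lambda+o(1))k^{-2}$.

The optimal values are nonincreasing in the order, so this bound extends to all large orders. Let $\eta\to0$, let $m\to\infty$ in the infinite case, and take the infimum over $(A_i)$. We obtain the upper bounds $K$ and $\Kr$. Together with Section~\ref{sec:lower}, this proves Theorem~\ref{th:main}.
\end{proof}

\subsection{Periodic switching}
If the switching times are periodic, one set of complex poles can produce all switchings at once. By Theorem~\ref{th:main}(c), real poles cannot exploit this.

\begin{theorem}\label{th:periodic}
Let Assumption~\ref{as:reg} hold, let $\alpha\pm j\beta$ with $\beta>0$ be the only nodes, and let $g$ be constant. Then
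\[
\limsup_{n\to\infty}n^2(\gamma_n-\gamma_*)\le\frac{\pi^2}{3\beta^2}\sum_iw_i ,
\]
and, with $q=e^{-\pi\alpha/\beta}$,
\begin{equation}\label{eq:ratio}
\liminf_{n\to\infty}\frac{\gr_n-\gamma_*}{\gamma_n-\gamma_*}\ge\pi^2\,\frac{q(1+q)}{(1-q)^2}.
\end{equation}
The right side of \eqref{eq:ratio} is asymptotic to $2\beta^2/\alpha^2$ as $\alpha/\beta\to0$.
\end{theorem}
\begin{proof}
Every $\phi\in\Sigma$ is a damped sinusoid, so $\sgn\phi$ extends to a square wave on $\R$ with jumps at points $t_i'$ spaced $\pi/\beta$ apart. Take a profile $W$ of bandwidth $\beta$ from Lemma~\ref{lem:profile}, and let $S$ be the convolution of the square wave with $kW'(kt)$. Then $S$ is a trigonometric polynomial with the frequencies $l\beta$, where $l$ is odd and $|l|\le k$. Moreover, $\sgn\phi-S$ is an alternating sum of the terms $2(H-W)(k(t-t_i'))$, and $|S|\le1+O(k^{-3})$.

The signal $y=g_0+(g+\gamma)e^{-t/k^3}S$ lies in a space $\Y(z)$ that does not depend on $\phi$, with $\deg z\le k+O(1)$. It satisfies $J(y)\le\gamma+O(k^{-3})$ and \eqref{eq:cost}. For $\phi$ near $\phi_*$, the integral on the right of \eqref{eq:cost} is at most $(1+\eta)^2\pi^2\sum_iw_i/(3\beta^2k^2)+O(k^{-3})$. Lemma~\ref{lem:sep} gives the first claim.

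Next, $w_i=w_1q^{i-1}$ and $t_i\ge(i-1)\pi/\beta$. By \eqref{eq:compare},
\[
\Kr\ge\frac{\pi^4w_1}{3\beta^2}\,\frac{q(1+q)}{(1-q)^3}.
\]
Dividing by the first bound, in which $\sum_iw_i=w_1/(1-q)$, gives \eqref{eq:ratio}.
\end{proof}

For $q>1/3$ the right side of \eqref{eq:ratio} exceeds $\pi^2$. Hence nonresonance cannot be dropped from Theorem~\ref{th:main}(a).

\subsection{Simultaneous input and output bounds}
Lemma~\ref{lem:pulse} also gives an upper bound when both signals are constrained. The input in the next theorem may come from any source, for instance a predictive controller. Assumption~\ref{as:reg} and the conditions on the nodes are not needed.

\begin{theorem}\label{th:joint}
Let $P$ be stable and strictly proper, and impose bounds of the type in Section~\ref{sec:review} on its input and its output. Suppose that they are met, from rest, by a bounded measurable input $u$ that is constant on $[0,T_1]$ and on $[T_2,\infty)$, where $0<T_1<T_2$. Then there are stabilizing linear controllers of order at most $n$ whose input and output responses to a step reference violate the bounds by $O(n^{-2})$.
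\end{theorem}
\begin{proof}
Write $u=u(0)H+v$. Let $\nu$ be the unit mass at $1/T_2$, and choose $A$ such that $\tau_\nu>T_2$ on $[-A,A]$. Let $f\ge0$ be an even Schwartz function with unit integral and spectrum in $[-A,A]$, and put $f_k(t)=kf(kt)$. The derivative of $f_k*v$ is
\[
\int_{T_1}^{T_2}f_k'(t-t')v(t')\,dt'+v(T_2)f_k(t-T_2).
\]
Apply Lemma~\ref{lem:pulse}(i) to $f$ and $f'$, and note that $f_k*v=O(k^{-3})$ for $t\le T_1/2$. It follows that $u(0)H+f_k*v$ is uniformly within $O(k^{-3})$ of the step response of a stable proper system $Q$ of degree at most $k$. The stabilizing controller $Q/(1-PQ)$ has order at most $k+\deg a$ and produces this step response as its control signal.

Let $x$ be $v$ or $Pv$. Each bound reads $\pm x\le G$ on $t\ge0$, where $G$ and its first two derivatives are bounded. The closed loop replaces $x$ by $f_k*x+O(k^{-3})$. For $t\le T_1/2$ we have $x=0$ and $f_k*x=O(k^{-3})$. For $t\ge T_1/2$ we have $\pm f_k*x\le G+O(k^{-2})$, because $f$ is nonnegative, even and rapidly decreasing.
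\end{proof}

\section{Control design procedure}\label{sec:design}
The proof of Theorem~\ref{th:main} supplies the choice of poles that \cite{Henrion2005,Aangenent2012} leave to the designer. We summarize it for finitely many switchings.

\begin{algorithm1}
Let Assumption~\ref{as:reg} hold, and let $\eta>0$ be given.
\begin{description}
\item[Step 1:] Maximize $d$ over $\Sigma$, and read off the times $t_i$ and weights $w_i$.
\item[Step 2:] Form $V$, and compute the bandwidths $A_i$ from \eqref{eq:Aopt}.
\item[Step 3:] Choose a list $p_1,\ldots,p_{n_p}$ of which a share close to $(t_i-t_{i-1})A_i/\pi$ is evenly spread over $\epsilon+j[-A_i',A_i']$, where $A_i'=A_i/(1+\eta/2)$. Take $\epsilon$ small and then $n_p$ large, so that \eqref{eq:delay} holds.
\item[Step 4:] Assign as closed-loop poles the roots of \eqref{eq:zk}, the stable poles of the bounds, the stable poles and zeros of the plant, and the real poles from Lemma~\ref{lem:sep}.
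\item[Step 5:] Minimize $J$ over the Youla-Ku\v{c}era parameter.
\end{description}
\end{algorithm1}

The resulting controller has order $n=k+O(1)$. For large $k$, its gap to $\gamma_*$ is at most $(1+O(\eta))K/n^2$, so no search over the poles can improve on it by more than a factor $1+O(\eta)$. Step~5 is a convex problem. The LMI relaxations of \cite{Aangenent2012} require distinct poles with rational real and imaginary parts. This can be arranged by a perturbation that changes $J$ arbitrarily little.

For one switching the rule is simple. Complex poles should be spread evenly over the frequencies $|\omega|\le\pi n/t_1$, with real parts that are a small multiple of $-n$. Real poles should be clustered near $-n/t_1$.

\section{Numerical examples}\label{sec:example}
The numbers below are evaluations of the formulas in Section~\ref{sec:main}.

\subsection{One switching}
Consider the peak tracking error, $g_l=g_u=1$, for
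\[
P(s)=\frac{s-2}{(s-1)(s+3)}.
\]
The interpolation conditions are $\hat y(1)=1$ and $\hat y(2)=0$. The function $\phi_*=2e^{-t}-4e^{-2t}$ has unit norm and $d(\phi_*)=2$. The signal that equals $-1$ before $t_1=\ln2$ and $3$ afterwards satisfies both conditions and has $J=2$. Hence $\gamma_*=2$, and Assumption~\ref{as:reg} holds by Remark~\ref{rem:reg}. As $\phi_*'(t_1)=1$, we have $w_1=4$ and
\[
K=\tfrac43\ln^22\approx0.641,\qquad \Kr=\pi^2K\approx6.32 .
\]
As $\varepsilon\to0$, a peak error of $2+\varepsilon$ requires an order of about $0.80/\sqrt\varepsilon$ with complex poles, and about $2.51/\sqrt\varepsilon$ with real poles.

The location of real poles matters too. The grid $-1,\ldots,-n$ gives $\tau_\nu(\xi)=\ln(1+\xi^{-2})$, so that $A_1\le1$ in Step~5 of Section~\ref{sec:lower}. Its constant is therefore at least $4\pi^2/3\approx13.2$.

\subsection{A weakly unstable oscillator}
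Let $P(s)=1/((s-\alpha)^2+1)$ with $\alpha>0$, and let the output follow the model response $g_l=g_u=1-e^{-t}$ as closely as possible. At the node $s=\alpha+j$, the transform of $y-g_0$ must equal $1/(s+1)$, so $\gamma_*>0$.

If $\phi_*(0)$ were zero, then $y_*-g_0=\pm\gamma_*\sgn\sin t$. Its transform at the node is $\pm\gamma_*\coth(\pi\alpha/2)/s$, and this is impossible because $s/(s+1)$ is not real. A damped sinusoid in $\Sigma$ is determined by its signs, so Assumption~\ref{as:reg} holds and Theorem~\ref{th:periodic} applies. For $\alpha=0.05$ we have $q\approx0.855$. By \eqref{eq:ratio}, real poles then need more than $27$ times the order of complex poles as $\varepsilon\to0$.

\section{Conclusions}\label{sec:concl}
For regular bounds on the step response, the best controller of order $n$ misses the limit of performance by $\Theta(n^{-2})$. We found the exact constant for real poles, and for arbitrary poles if the switching times are nonresonant. In the latter case, the nonconvex choice of the poles reduces asymptotically to an allocation of group delay that has a closed-form solution.

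The results also measure the value of the extension to complex poles in \cite{Aangenent2012}. It saves at most a factor $\pi$ in order without resonance, and it can save an arbitrarily large factor when the ideal response switches periodically.

All results are asymptotic and give no error estimate at a fixed order. We have not determined the exact constant for complex poles under resonance. For simultaneous input and output bounds we have proved only an upper bound.

\end{document}
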